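# Pure Exploitation Is Safe and Rate-Optimal for Real-Time Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

A real-time system that learns its schedule online must keep every task near its resource share while its model is still wrong. Glaubius, Tidwell, Gill and Smart observed that a scheduler that never explores did best in their experiments, and asked which Markov decision processes (MDPs) behave this way. We identify a class of such MDPs, which contains theirs and allows arbitrary dependence among the jobs of a task. In this class, optimal actions keep every task within a fixed distance of its share on every sample path, whatever model and discount factor $\gamma$ are used to compute them. Moreover, the regret of planning with a wrong model is at most a constant multiple of one plus that model's prediction error along its own trajectory. The constant depends on neither $\gamma$ nor any mixing time. It follows that pure exploitation loses $O((1-\gamma)^{-1/2})$ in value while learning. In the original model it finds an $\varepsilon$-optimal policy from $O(\varepsilon^{-2}(1-\gamma)^{-2})$ observations, where the earlier bound scaled as $(1-\gamma)^{-6}$. Both rates are optimal.

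## 1 Introduction

Robots and other cyber-physical systems often share a resource among tasks whose jobs cannot be preempted and take a random time to finish. Each task is promised a fraction of the resource, and the scheduler should honor that promise over short intervals as well as long ones. Glaubius et al. (2008, 2009) formulated this problem as an MDP with infinitely many states and unbounded costs.

When the durations have unknown distributions, the schedule must be learned. Glaubius et al. (2010) proved a PAC bound for a learner that tries all tasks equally often. In their simulations, however, every exploration strategy lost to the one that simply followed the optimal policy of its current estimate. They suggested that the domain enforces exploration, since neglecting a task becomes ever more costly. They left regret bounds to future work and asked for a broader class of MDPs with the same behavior.

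Growing costs are not a complete explanation. Section 3.1 gives a cost that grows linearly with imbalance and under which a wrong model starves a task forever. Even with a correct model, it is not evident that an optimal policy bounds the lag of each task. It might run a task far ahead of its share in order to see a duration early.

In this paper we define *restoring* MDPs and prove two structural results about them. First, optimal actions confine the system to a fixed band around the utilization target (Theorem 1). This gives a hard real-time guarantee throughout learning. Second, inside that band, regret is controlled by on-trajectory prediction error with no horizon factor (Theorem 2). The reason is that two schedules in the band see the same data, up to a bounded delay. From these results we derive regret and sample complexity bounds for pure exploitation, together with matching lower bounds. We also show that the exploiting strategy of Glaubius et al. makes only finitely many mistakes on every instance.

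## 2 Background

### 2.1 System Model

There are $n\ge2$ tasks $T_1,\dots,T_n$, with utilization targets $u_i>0$ that sum to one. Each task always has a job ready. A dispatched job runs to completion and reveals an *outcome* in a finite set $\Omega$. The outcome determines the job's duration, which lies in $\{1,\dots,W\}$. It may also carry other information, such as an internal mode of the task.

Let $h_i$ be the sequence of outcomes of $T_i$ so far. A *model* $P$ gives the distribution $P(\cdot|i,h_i)$ of that task's next outcome. Thus different tasks are independent, but the jobs of one task may form any stochastic process.

Let $x_i$ be the total duration of $h_i$, and let $\tau=\sum_i x_i$ be the elapsed time. The *virtual time* of $T_i$ is $v_i=x_i/u_i$, so that $\tau=\sum_iu_iv_i$. The *spread* is
$$s=\max_i v_i-\min_i v_i .$$
Put $u_*=\min_iu_i$ and $w=W/u_*$. One job advances a virtual time by at most $w$. A task of least virtual time is a *rear* task.

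### 2.2 MDP Formulation

A state is a tuple $h=(h_1,\dots,h_n)$, and the system starts with all sequences empty. Action $i$ appends an outcome $o\sim P(\cdot|i,h_i)$ to $h_i$. This gives the state $h\cdot(i,o)$ and incurs the known cost $C(h\cdot(i,o))\ge0$.

**Definition.** The MDP is *restoring* if there are $r\ge w$ and $\eta>0$ for which the following hold.

- **(R1)** If $s(h)\ge r$ and $T_i$ is a rear task, then $C(h\cdot(i,o))\le C(h)$ for all $o$.
- **(R2)** If $s(h)\ge r$ and $v_i\ge\max_jv_j-w$, then $C(h\cdot(i,o))\ge C(h)+\eta$ for all $o$.
- **(R3)** A set of states has bounded cost if and only if it has bounded spread.

These conditions do not involve $P$. Near the target, the cost may be any bounded nonnegative function.

The *basic model* is that of Glaubius et al. (2010). Outcomes are durations, each task's durations are i.i.d., the targets are rational, and
$$C=\sum_i|z_i|,\qquad z_i=x_i-u_i\tau=u_i(v_i-\tau).$$
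It is restoring with $r=w/u_*$ and $\eta=2u_*$. To see this, note that $\max v-\tau$ and $\tau-\min v$ are both at least $u_*s$, and that $C=2\sum_i z_i^+=2\sum_i z_i^-$. Suppose $s\ge r$. After a rear task runs, its $z_i$ is still nonpositive and every other $z_j$ has decreased, which gives (R1). A task as in (R2) has $z_i\ge0$, so running it reduces no negative part and adds at least $u_*$ to that of a rear task. Finally, $u_*s\le C\le s/2$ gives (R3).

Another example is $C=\sum_iu_i(v_i-\tau)^2+f(h)$ for any bounded $f\ge0$. A job of duration $t$ changes the sum by $2t(v_i-\tau)+t^2(1/u_i-1)$, so the conditions hold for large $r$.

We work with costs rather than their negatives. Let $J(h)$ be the least expected $\gamma$-discounted cost from $h$, which is finite by Lemma 2 in Appendix A. Let
$$Q(h,i)=\sum_oP(o|i,h_i)\big[C(h\cdot(i,o))+\gamma J(h\cdot(i,o))\big].$$
Because costs are nonnegative and the action set is finite, $J=\min_iQ(\cdot,i)$, value iteration from zero converges to $J$, and any policy that always attains the minimum is optimal (Puterman, 1994). By an *optimal policy* we mean a stationary policy of this kind.

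The *gap* of an action is $G(h,i)=Q(h,i)-J(h)$, and a *mistake* is an action with positive gap. Consider a run with states $g_0,g_1,\dots$ and actions $i_0,i_1,\dots$. For any bounded stopping time $\rho$, telescoping gives
$$\mathbf E\Big[\sum_{k=1}^{\rho}\gamma^{k-1}C(g_k)+\gamma^\rho J(g_\rho)\Big]=J(g_0)+\mathbf E\sum_{k<\rho}\gamma^kG(g_k,i_k).\tag{1}$$
The *regret* of a learner over $M$ epochs is $L_M=\mathbf E\sum_{k<M}G(g_k,i_k)$. Its *value loss* is its expected discounted cost minus $J(g_0)$.

### 2.3 Related Work

The closest work is Glaubius et al. (2010). Their bound for an $\varepsilon$-optimal policy is $\tilde O(nW^3\varepsilon^{-2}(1-\gamma)^{-6})$ observations under balanced wandering, and their evidence for pure exploitation is empirical. Virtual time and bounded lag are standard for schedulers designed to have that property (Stoica et al., 1996). Our concern is whether cost-minimizing policies have it.

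Certainty equivalence succeeds under identifiability conditions (Mandl, 1974) and can otherwise settle on a poor policy (Borkar and Varaiya, 1979). Exploration is known to be unnecessary for contextual bandits with diverse contexts (Bastani et al., 2021) and for learning the single-server $c\mu$ rule (Krishnasamy et al., 2018). The same holds for episodic MDPs whose randomness is exogenous and fully observed (Liang et al., 2026). Slivkins et al. (2025) and Karajgikar et al. (2026) characterize the success of greedy learning in structured bandits and in partial monitoring, respectively. In our setting only the dispatched task is observed, and there are no resets. Adler and Subramanian (2023) bound Bayesian regret in countable MDPs, assuming that each model's optimal policy is stable under every other model. Theorem 1 proves a pathwise form of such stability for our class.

The simulation lemma for general MDPs (Kearns and Singh, 2002) carries horizon factors, and the general sample complexity is cubic in $1/(1-\gamma)$ (Azar et al., 2013). Theorem 2 avoids these factors by comparing two schedules without estimating the value of either.

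We borrow several techniques. Drawing each task's outcomes in advance and rearranging the order of play are classical in bandit theory (Varaiya et al., 1985; Mandelbaum, 1986). Replanning when a count doubles follows Jaksch et al. (2010). That cheap recovery can replace ergodicity is an idea of Ryabko and Hutter (2008), whose results are asymptotic.

## 3 Online Learning Results

Fix a restoring MDP. Choose $c_0$ such that $s\le r$ implies $C\le c_0$. Then choose $r_1\ge r$ such that $s>r_1$ implies $C>c_0$. Define
$$K=r_1+2w+\frac{wc_0(2r_1+1)}{\eta},\qquad N=\lfloor 2K\rfloor+1,$$
$$\bar c=\sup\{C(h):s(h)\le K+w\},\qquad D=2(N+1)^3\bar c .$$
None of these constants depends on $P$ or $\gamma$. In the basic model we may take $c_0=r/2$ and $r_1=r/(2u_*)$, which gives $K\le W^3/u_*^7$ and $D=O(K^4)$. The *band* is the set of states with spread at most $K$.

### 3.1 Temporal Isolation

Our first result is proven in Appendix A.

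**Theorem 1.** *For every model and every $\gamma\in(0,1)$, if $s(h)\ge K-w$, then every optimal action $i$ at $h$ satisfies $v_i<\max_jv_j-w$.*

Such an action cannot increase the spread. From a state with $s<K-w$, no action can leave the band. Call a stationary policy *admissible* if, from each state in the band, every outcome in $\Omega$ of its chosen action leads back into the band. Then the optimal policies of all models are admissible. Since $|z_i|\le u_is$, and $z_i$ changes linearly during a job, we obtain the following guarantee.

**Corollary 1.** *Suppose each action is optimal for some model and some discount factor, both of which may change arbitrarily between epochs. Then for every sequence of outcomes, and every time interval of any length $\lambda$, task $T_i$ holds the resource for a time within $2u_iK$ of $u_i\lambda$.*

In the basic model, values depend only on the vector $z$, which takes finitely many values in the band. Optimal actions there can therefore be computed exactly from a finite MDP.

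Growth of the cost does not suffice for such a guarantee. Take three equal shares, $\gamma\le1/10$, and
$$C=10|x_2-x_3|+|x_1-x_2|+|x_1-x_3|.$$
Plan with the model in which all durations are 1. When $|x_2-x_3|=1$, running whichever of $T_2,T_3$ is behind has a predicted immediate advantage of at least 7 over both alternatives. One quantum changes $C$ by at most 11, so the continuation costs differ by at most $22\gamma/(1-\gamma)<7$. That action is therefore chosen. If the true durations are 2, then $|x_2-x_3|=1$ persists, and $T_1$ never runs again.

### 3.2 Regret and PAC Bounds

Let $P$ be the true model and $\hat P$ any other model, with gaps $\hat G$. The *prediction error* at epoch $k$ is
$$e_k=\big\|P(\cdot|i_k,(g_k)_{i_k})-\hat P(\cdot|i_k,(g_k)_{i_k})\big\|_{TV}.$$
It concerns only the job actually dispatched. The following simulation theorem is proven in Appendix B.

**Theorem 2.** *Run an admissible policy under $P$ from a state in the band. For every $\gamma\in(0,1)$ and every bounded stopping time $\sigma$,*
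$$\mathbf E\sum_{k<\sigma}G(g_k,i_k)\le\mathbf E\sum_{k<\sigma}\hat G(g_k,i_k)+D\Big(1+\mathbf E\sum_{k<\sigma}e_k\Big).\tag{2}$$
*If the policy is optimal for $\hat P$, and all corresponding distributions of $P$ and $\hat P$ are within total variation $\beta$, then its value loss is at most $D\beta/(1-\gamma)$.*

For a policy that is optimal for $\hat P$, the first term on the right of (2) vanishes. Scheduling well thus reduces to predicting the jobs that one chooses to run.

Suppose that $P(\cdot|i,h_i)=p_{\kappa(i,h_i)}$, where $\kappa$ is a known map onto $S$ *contexts* and the distributions $p_1,\dots,p_S$ are unknown. The basic model has $S=n$ and $|\Omega|=W$. Tasks driven by observed finite Markov chains also have this form, even if the chains are periodic, reducible or very slow to mix.

*Lazy exploitation* estimates each $p_\kappa$ by the empirical distribution of its first $2^j$ observations, with $j$ as large as possible. The estimate is arbitrary before the first observation. The learner follows an optimal policy of the estimated model and replans when a count reaches a power of two.

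**Theorem 3.** *For every such model, every $\gamma$ and every $M$, lazy exploitation stays in the band and satisfies*
$$L_M\le6DS\sqrt{|\Omega|M}.$$
*Its value loss is at most $6DS\sqrt{|\Omega|/(1-\gamma)}$.*

*Proof.* The learner stays in the band by Theorem 1. The first $M$ epochs divide into at most $1+S(1+\log_2M)$ phases, each with a fixed estimate. Apply (2) to each phase, conditionally on the history at its start.

The successive observations of a context can be drawn in advance as an i.i.d. sequence. The empirical distribution of $m$ of them has expected total variation error at most $\frac12\sqrt{|\Omega|/m}$. The estimate built from $2^j$ observations is used at most $2^j$ times. So the expected prediction error charged to one context is at most
$$1+\tfrac12\sum_{2^j\le M}\sqrt{|\Omega|2^j}\le1+2\sqrt{|\Omega|M}.$$
Adding over contexts and phases, and using $1+\log_2M\le2\sqrt M$, gives the first bound.

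Since $J$ is bounded on the band, (1) shows that the value loss equals $(1-\gamma)\sum_{M\ge1}\gamma^{M-1}L_M$. Jensen's inequality gives the second bound. □

In the basic model, Hoeffding's inequality and a union bound over sets of durations show that the empirical distribution $\hat p_m$ of $m$ observations satisfies
$$\mathbf P\{\|\hat p_m-p\|_{TV}\ge\beta\}\le2^We^{-2m\beta^2}.\tag{3}$$
Also, a run in the band dispatches every task at least once in any $N$ consecutive epochs (Lemma 4). Taking $\beta=\varepsilon(1-\gamma)/D$ in Theorem 2 gives the following PAC bound.

**Corollary 2.** *In the basic model, estimate each task from its first*
$$m\ge\frac{D^2\,(W+\ln(n/\delta))}{2\varepsilon^2(1-\gamma)^2}$$
*jobs. With probability at least $1-\delta$, every optimal policy of the estimate is within $\varepsilon$ of optimal throughout the band. Pure exploitation collects these observations within $Nm$ epochs.*

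The strategy that Glaubius et al. call *Exploit* replans at every epoch, using all the data. We analyze it in the untruncated MDP, with any fixed initial estimates and tie-breaking rule.

**Theorem 4.** *On every instance of the basic model, the probability that Exploit makes a mistake at or after epoch $k$ decays exponentially in $k$. In particular, its expected total number of mistakes is finite. Uniformly over duration distributions,*
$$L_M\le3Dn\sqrt{WM}+\frac{2N\bar c\,(2+\ln M)}{(1-\gamma)^3}.$$

*Proof.* Exploit stays in the band, where the gaps take finitely many values. If all are zero, there are no mistakes. Otherwise let $\Gamma$ be the least positive one.

Lemma 1 of Glaubius et al. (2010) states that if all duration distributions are estimated within $L_1$ distance $\beta$, then $Q$ is estimated within $2W\beta/(1-\gamma)^2$. A mistake therefore requires some task's estimate to have total variation error at least $\beta_0=\Gamma(1-\gamma)^2/(8W)$. From epoch $k$ on, every task has at least $\lfloor k/N\rfloor$ observations. By (3), the probability in question is at most
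$$n2^W\sum_{m\ge\lfloor k/N\rfloor}e^{-2m\beta_0^2}.$$

For the uniform bound, apply (2) with the *running* model, in which $\hat P(\cdot|i,h_i)$ is the empirical distribution of $h_i$. The expected prediction errors total at most $n(1+\sqrt{WM})$.

It remains to bound $\hat G$. At epoch $k\ge N$, Exploit is optimal for the model frozen at the current frequencies. Let $m=\lfloor k/N\rfloor$. On the $j$th subsequent job, the running and frozen models differ by at most $(j-1)/m$ in total variation. By coupling, the costs of any admissible policy under the two models differ by at most
$$\bar c\sum_{j\ge1}\gamma^{j-1}\frac{j(j-1)}{2m}\le\frac{\bar c}{m(1-\gamma)^3}.$$
The optimal policies of both models are admissible, so $\hat G(g_k,i_k)$ is at most twice this quantity. For $k<N$ it is at most $\bar c/(1-\gamma)$. Summing over $k$ completes the proof. □

### 3.3 Lower Bounds

The rates in Theorem 3 and Corollary 2 cannot be improved by any form of exploration. To show this, we first solve the basic model with two tasks. Put $d=2z_1$, so that $C=|d|$. Task $T_1$ adds a random $a>0$ to $d$, and $T_2$ subtracts a random $b>0$. Let
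$$f(d)=\mathbf E|d+a|-\mathbf E|d-b|,\qquad\Delta(d)=Q(d,1)-Q(d,2).$$

**Lemma 1.** *If $f(d)\ge0$ then $\Delta(d)\ge f(d)$, and if $f(d)\le0$ then $\Delta(d)\le f(d)$. In particular, the myopic policy is optimal for every $\gamma$.*

*Proof.* By convexity of the absolute value, $f$ is nondecreasing. Let $Q_m$ and $\Delta_m$ denote the $m$-step versions of $Q$ and $\Delta$, so that $\Delta_1=f$. The two actions commute, so $\mathbf EQ_m(d+a,2)=\mathbf EQ_m(d-b,1)$. Hence
$$\Delta_{m+1}(d)=f(d)+\gamma\,\mathbf E\min\{\Delta_m(d+a),0\}+\gamma\,\mathbf E\max\{\Delta_m(d-b),0\}.$$
Suppose the claim holds for $\Delta_m$. If $f(d)\ge0$, the first expectation vanishes. If $f(d)\le0$, the second vanishes. So the claim holds for $\Delta_{m+1}$, and we let $m\to\infty$. □

**Theorem 5.** *Consider the basic model with two equal shares and $W=4$.*

1. *For every $\gamma$ and $M\ge2$, every learner has $L_M\ge\sqrt M/120$ on some instance.*
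2. *For $\gamma\ge1/2$, every learner has value loss at least $(1-\gamma)^{-1/2}/480$ on some instance.*
3. *For $\gamma\ge1/2$ and $\varepsilon\le10^{-3}$, returning a policy that is $\varepsilon$-optimal at the initial state, with probability $3/4$ on every instance, requires $\Omega(\varepsilon^{-2}(1-\gamma)^{-2})$ observations.*

*Proof.* Let $T_2$ always take one quantum. In instance $\pm$, task $T_1$ takes 4 quanta with probability $\frac12\pm\xi$ and 2 quanta otherwise, where $0<\xi\le1/(6\sqrt M)$. Here $d=x_1-x_2$. We have $f(-1)=\pm2\xi$, while $f\ge1$ for $d\ge0$ and $f\le-1$ for $d\le-2$.

Call an epoch *ordinary* if it runs $T_2$ at $d\ge0$ or $T_1$ at $d\le-2$, and *critical* otherwise. By Lemma 1, the gaps of a critical epoch in the two instances sum to at least $2\xi$.

Let $\psi(d)=d+1$ for $d\ge-1$, and $\psi(d)=2-d$ for $d\le-2$. This function is nonnegative and starts at 1. It falls by at least 1 at an ordinary epoch and rises by at most 4 at a critical one. So on every path at least $(M-1)/5$ of the first $M$ epochs are critical.

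One observation has relative entropy at most $16\xi^2$ between the instances. By Pinsker's inequality, the two laws of the first $M$ epochs are within total variation $\sqrt{8M\xi^2}\le1/2$. Integrating over their common part gives
$$L_M^++L_M^-\ge\xi(M-1)/5.\tag{4}$$
Taking $\xi=1/(6\sqrt M)$ proves the first claim.

Now let $M=\lfloor1/(1-\gamma)\rfloor+1$. Then $\gamma^k\ge1/4$ for $k<M$, so by (1) the value loss is at least $L_M/4$. This proves the second claim.

For the third, keep this $M$ and take $\xi=81\varepsilon(1-\gamma)$, which is at most $1/(6\sqrt M)$. By (4), the value losses of any one policy in the two instances sum to at least $81\varepsilon/40>2\varepsilon$. A successful procedure therefore distinguishes the instances with probability $3/4$. With $m$ observations, this requires $\sqrt{8m\xi^2}\ge1/2$. □

## 4 Conclusions

Restoring MDPs provide a class of the kind that Glaubius et al. asked for. In these MDPs, optimizing against any model keeps the lag bounded. Bounded lag in turn means that a scheduler can change when an observation arrives, but not whether it arrives. Pure exploitation therefore preserves temporal isolation with certainty, and it attains the optimal rates in the number of epochs, the accuracy and the horizon.

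Three limitations remain. The restoring conditions are sufficient, and we do not claim that they are necessary. Our constants for the basic model are polynomials of high degree in $W$ and $1/u_*$, so the earlier PAC bound remains smaller at short horizons. Finally, the bound that is entirely free of $\gamma$ uses lazy replanning. We do not know whether the lower-order term in Theorem 4 can be removed.

## Appendix A: Proof of Theorem 1

In both appendices we draw in advance, independently for each task, its infinite *stack* of future outcomes. A policy reveals the next entry of a stack when it dispatches that task. For states on the same stacks, $g\preceq g'$ means that every job of $g$ belongs to $g'$, and $g\vee g'$ is the state containing the jobs of both.

We show that a schedule that runs a leading task can be improved by first bringing all tasks up to a common virtual time. Write $\tilde C=\max\{C,c_0\}$.

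**Lemma 2.** *Starting from $g$, a schedule that always runs a rear task never incurs a cost above $\tilde C(g)$.*

*Proof.* If the spread is at least $r$, the next job does not increase the cost, by (R1). Otherwise the next spread is at most $\max\{s,w\}\le r$, so the next cost is at most $c_0$. □

Fix $h$ with $s(h)\ge K-w$, and put $\ell=\max_jv_j(h)-w$. Call a job beyond $h$ *low* if its task's virtual time is less than $\ell$ when the job starts, and *high* otherwise. There are finitely many low jobs, and in each stack they precede the high ones.

Let $Y$ be $h$ together with all low jobs. For $g\succeq h$, let $g^-$ be $g$ with its high jobs removed, and let $g^+=g\vee Y$. Note that $\max_jv_j(g^-)=\ell+w$.

**Lemma 3.** *For every $g\succeq h$, both $C(g^+)$ and $C(g^-)$ are at most $\tilde C(g)$. If $s(g^-)>r$ and $g$ contains a high job, then $C(g^-)\le C(g)-\eta$.*

*Proof.* We reach $g^+$ from $g$ by running rear tasks until every virtual time is at least $\ell$. Lemma 2 then bounds $C(g^+)$.

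If $s(g^-)\le r$, then $C(g^-)\le c_0$. Otherwise a rear task of $g^-$ has virtual time below $\ell$, so it has no high job in $g$. Add the high jobs of $g$ to $g^-$ in order of their starting virtual times. The spread stays above $r$ throughout. Just before we add a job starting at virtual time $a\ge\ell$, all virtual times are at most $a+w$. By (R2), each addition raises the cost by at least $\eta$. □

*Proof of Theorem 1.* Suppose $v_i(h)\ge\ell$. Let $g_0=h,g_1,\dots$ be the run that takes action $i$ and then acts optimally. Its expected cost is $Q(h,i)$, and its first job is high. Let $b_k$ be the number of low jobs not in $g_k$. Define
$$\phi_k=\begin{cases}C(g_k^-)&\text{if job }k\text{ is low},\\[2pt] (1-\gamma^{b_k})\,\tilde C(g_k^-)+\gamma^{b_k}C(g_k^+)&\text{if job }k\text{ is high}.\end{cases}$$
We first show that
$$J(h)\le\mathbf E\sum_{k\ge1}\gamma^{k-1}\phi_k.\tag{5}$$

For a state with no high jobs, let $J^-$ be the least expected discounted cost of running the remaining low jobs and then stopping. Neither $b_0$ nor $Y$ depends on the order in which these jobs are run, so
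$$J(h)\le J^-(h)+\mathbf E[\gamma^{b_0}J(Y)].\tag{6}$$
We bound the two terms separately.

Let $\mathcal F_k$ be the history of the run through $g_k$. A task with low jobs remaining has the same history in $g_k$ as in $g_k^-$. Because tasks are independent, the remaining low jobs have the same law given $\mathcal F_k$ as they have from the state $g_k^-$. Also, whether job $k$ is low is determined by $\mathcal F_{k-1}$. If it is low, then
$$J^-(g_{k-1}^-)\le\mathbf E[C(g_k^-)+\gamma J^-(g_k^-)\mid\mathcal F_{k-1}].$$
If it is high, then $g_k^-=g_{k-1}^-$ and $b_k=b_{k-1}$. Finishing the low jobs by running rear tasks gives, by Lemma 2,
$$J^-(g_{k-1}^-)-\gamma J^-(g_k^-)=(1-\gamma)J^-(g_{k-1}^-)\le\mathbf E[(1-\gamma^{b_k})\tilde C(g_k^-)\mid\mathcal F_{k-1}].$$
The function $J^-$ is bounded, so these inequalities telescope to
$$J^-(h)\le\mathbf E\Big[\sum_{k\text{ low}}\gamma^{k-1}C(g_k^-)+\sum_{k\text{ high}}\gamma^{k-1}(1-\gamma^{b_k})\tilde C(g_k^-)\Big].\tag{7}$$

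Next, condition on $Y$. The high jobs then follow the model started at $Y$. The run executes infinitely many of them, and it chooses each as a function of $Y$ and the earlier high outcomes. These choices form a valid policy from $Y$. If job $k$ is high, it is job number $k-(b_0-b_k)$ of that policy, and it leads to $g_k^+$. Therefore
$$\gamma^{b_0}J(Y)\le\mathbf E\Big[\sum_{k\text{ high}}\gamma^{k-1+b_k}C(g_k^+)\Bigm|Y\Big].\tag{8}$$
Substituting (7) and (8) into (6) proves (5).

We now compare $\phi_k$ with $C(g_k)$ along each path. Lemma 3 gives $\phi_k\le\tilde C(g_k)$ for all $k$. Let $k^*$ be the first epoch at which $\min_jv_j(g_k)\ge\ell+w-r_1$, or $\infty$ if there is none.

For $k<k^*$, both $g_k$ and $g_k^-$ have spread above $r_1$, and hence cost above $c_0$. Thus $\phi_k\le C(g_k)$. Since $g_k$ contains a high job, Lemma 3 also gives $\phi_k\le C(g_k)-\eta$ whenever job $k$ is low. At the first epoch we have $k^*>1$ and $b_1\ge1$, so the same lemma gives
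$$\phi_1\le C(g_1)-(1-\gamma)\eta.\tag{9}$$

Suppose $k^*<\infty$. By epoch $k^*$, a rear task of $h$ has run at least $(s(h)-r_1)/w$ low jobs. By the choice of $K$, at least $c_0(2r_1+1)/\eta$ of them occur strictly before $k^*$. Their discounted saving is at least $\gamma^{k^*-1}c_0(2r_1+1)$.

Finally, consider an epoch with $\phi_k>C(g_k)$. It has $k\ge k^*$, and the excess is at most $c_0$. It has $C(g_k)<c_0$, so $s(g_k)\le r_1$. It also has $b_{k-1}>0$, since otherwise $\phi_k=C(g_k)$. This implies
$$\min_jv_j(g_k)<\ell+w\le\max_jv_j(g_k).$$
Hence $\tau(g_k)$ is within $r_1$ of $\ell+w$. Elapsed time is a strictly increasing integer, so there are at most $2r_1+1$ such epochs. The saving from the low jobs covers their total discounted excess.

The saving (9) remains, and (5) gives $J(h)\le Q(h,i)-(1-\gamma)\eta$. So action $i$ is not optimal. □

## Appendix B: Proof of Theorem 2

We first show that all runs in the band see the same jobs at nearly the same epochs. We then use this to express a difference of gaps as a difference of costs.

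**Lemma 4.**

1. *A run in the band dispatches every task in any $N$ consecutive epochs.*
2. *If $(g_k)$ and $(g_k')$ are runs in the band from the same state on the same stacks, then $g_k\preceq g'_{k+N}$.*
3. *The band is closed under $\vee$, and $G(h,i)\le N\bar c$ for every $h$ in the band and every $i$.*

*Proof.* In the band, $|\tau-v_i|\le K$. Each job of another task raises $\tau-v_i$ by at least 1. Since $N>2K$, the first claim follows.

If the second claim fails, then $v_i(g'_{k+N})<v_i(g_k)$ for some $i$. Both spreads are at most $K$, so $x_j(g'_{k+N})-x_j(g_k)<2Ku_j$ for every $j$. Then $g'_{k+N}$ has fewer than $2K$ jobs outside $g_k$. This is impossible, because it has $N$ more jobs in total.

The spread of $g\vee g'$ is at most that of whichever state has the larger maximum virtual time, which gives closure. To bound the gap, run $T_i$ first and then copy an optimal run from $h$, omitting its first job of $T_i$. By the first claim, the two runs coincide from epoch $N$ on. Before then, our spread is at most $K+w$. □

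In the next lemma, stack entries may carry *marks*. A mark is revealed with its outcome and does not affect the distribution of later outcomes. Equation (1) remains valid when the history includes marks.

**Lemma 5.** *Run two admissible policies from the same state in the band on the same stacks. Let $\rho$ be a bounded stopping time of the first run, and let*
$$X=\sum_{k=1}^{\rho}\gamma^{k-1}C(g_k)-\sum_{k=1}^{\rho+N}\gamma^{k-1}C(g'_k).$$
*Then*
$$\mathbf EX=\mathbf E\sum_{k<\rho}\gamma^kG(g_k,i_k)-\mathbf E\sum_{k<\rho+N}\gamma^kG(g'_k,i'_k)+\theta,\qquad|\theta|\le N^2\bar c\,\mathbf E\gamma^\rho .$$

*Proof.* By Lemma 4, at epoch $k+N$ the second run has seen enough to replay the first run through epoch $k$. So $\rho+N$ is a stopping time of the second run. Applying (1) to each run gives the identity, with
$$\theta=\mathbf E\big[\gamma^{\rho+N}J(g'_{\rho+N})-\gamma^\rho J(g_\rho)\big].$$

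Condition on the first run through epoch $\rho$. Simulate the second policy from the start, reading known outcomes from $g_\rho$ and dispatching a job only when it lies outside $g_\rho$. This is a valid policy from $g_\rho$, and it reaches $g'_{\rho+N}$ after exactly $N$ jobs. Its states have the form $g_\rho\vee g_k'$, so they lie in the band.

By (1), the conditional expectation of $\gamma^NJ(g'_{\rho+N})-J(g_\rho)$ is an expected discounted sum of $N$ gaps minus one of $N$ costs. By Lemma 4, it lies in $[-N\bar c,N^2\bar c]$. □

*Proof of Theorem 2.* We construct marked stacks for $P$ and $\hat P$ by maximal coupling. At a given task history, let $p$ and $\hat p$ be the two outcome distributions. In both systems, outcome $o$ occurs unmarked with probability $\min\{p(o),\hat p(o)\}$. It occurs marked with the remaining part of $p(o)$ or $\hat p(o)$, respectively. A job is thus marked with probability $\|p-\hat p\|_{TV}$ in either system. We couple the systems so that each task's first mark is at the same position in both, and its earlier outcomes agree.

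In each system, let the first run follow the given policy, and let the second follow a fixed optimal policy of $P$. Let $\rho$ be the smaller of $\sigma$ and the index of the first marked job of the first run. Then $\rho$ is the same in both systems, and so are $g_k$ and $i_k$ for $k<\rho$.

For $k\le\rho-N-1$, Lemma 4 gives $g'_k\preceq g_{\rho-1}$. These states contain no marked jobs, so they also agree in the two systems. The quantities $X$ and $\hat X$ of Lemma 5 therefore differ in at most $2N+2$ terms, and
$$|X-\hat X|\le(2N+2)\,\bar c\,\gamma^{(\rho-N-1)^+}.$$

Apply Lemma 5 in each system. The gaps of the second run are zero under $P$ and nonnegative under $\hat P$. Writing $\delta_k=G(g_k,i_k)-\hat G(g_k,i_k)$ and $D_0=2(N+1)^2\bar c$, we obtain
$$\mathbf E\sum_{k<\rho}\gamma^k\delta_k\le D_0\,\mathbf E\gamma^{(\rho-N-1)^+}.$$

This inequality involves only the marked first run under $P$, and it holds from any state in the band. We may therefore apply it at every epoch $j<\sigma$. Let $\mathcal F_j$ be the marked history, and let $\rho_j$ be the smaller of $\sigma$ and the first marked index after $j$. On $\{j<\sigma\}$,
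$$\mathbf E\Big[\sum_{j\le k<\rho_j}\gamma^{k-j}\delta_k\Bigm|\mathcal F_j\Big]\le D_0\,\mathbf E\big[\gamma^{(\rho_j-j-N-1)^+}\bigm|\mathcal F_j\big].\tag{10}$$

To remove the discount, set $\alpha_j=1$ if $j=0$ or job $j$ is marked, and $\alpha_j=1-\gamma$ otherwise. These weights are $\mathcal F_j$-measurable. Multiply (10) by $\alpha_j$, sum over $j<\sigma$, and take expectations.

The marked indices divide $[0,\sigma)$ into blocks $[a,b)$, and $\rho_j=b$ throughout a block. For each $k$ in the block,
$$\sum_{j=a}^k\alpha_j\gamma^{k-j}=1.$$
So the left side becomes $\mathbf E\sum_{k<\sigma}\delta_k$. On the right side, the same identity shows that the indices $j\le b-N-1$ of a block contribute at most $D_0$ in total. At most $N$ indices remain, so the block contributes at most $(N+1)D_0=D$. The expected number of blocks is at most $1+\mathbf E\sum_{k<\sigma}e_k$. This proves (2).

For the final assertion, the gaps $\hat G(g_k,i_k)$ vanish and each job is marked with probability at most $\beta$. Take $\sigma=M$, and sum (10) only over the starts $a$ of blocks, with weights $\gamma^a$. A block ending at $b$ contributes at most $D_0\gamma^{(b-N-1)^+}$. Letting $M\to\infty$ and using (1), the value loss is
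$$\mathbf E\sum_{k\ge0}\gamma^kG(g_k,i_k)\le D_0\beta\sum_{b\ge1}\gamma^{(b-N-1)^+}=D_0\beta\Big(N+\frac1{1-\gamma}\Big)\le\frac{D\beta}{1-\gamma}.\qquad\square$$
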